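\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\par\noindent{\bf Proof:}}{\hfill$\Box$\par\medskip}

\begin{document}

\title{On the Finite Description of Routing Capacity Regions:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The fractional routing capacity region of a directed or undirected network
with $m$ capacitated edges and any number of multicast sessions is defined by
linear inequalities, one for each assignment of nonnegative integer distances
to the edges. Kakhbod and Tabatabaei Yazdi showed that distances up to
$2^{24m^3+8m^2}$ suffice. This paper gives a short, self-contained proof with
the bound $m^{m-1}$. The proof minimizes the sum of the squared edge overloads
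and rounds the overloads once by the pigeonhole principle. It needs no duality
theorem, no polyhedral theory and no determinants.
\end{abstract}

\section{Introduction}

The routing capacity region of a network consists of the rates at which its
sessions can be served simultaneously when nodes only copy and forward data.
We consider fractional routing under edge capacities, so a session may divide
its traffic among the paths or subtrees that join its source to its
destinations.

For unicast sessions the region is given by the ``Japanese theorem'' of
\citet{iri} and \citet{onaga}. A rate-tuple is feasible exactly when, for all
nonnegative integer edge distances, the cost of sending the traffic along
shortest paths is at most the distance-weighted capacity of the network. The
paper \citet{ring} extends this criterion to multicast sessions and develops a
technique for eliminating redundant inequalities.

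The criterion involves infinitely many inequalities. The main result of
\citet[Theorem~6]{ky} makes it finite: in a network with $m$ edges, distances
up to $2^{24m^3+8m^2}$ are enough. Their proof starts from the multicast
Japanese theorem, which comes from Farkas' lemma. It characterizes the
rate-tuples on each bounding hyperplane, derives the elimination theorem, and
encodes elimination as a system of linear inequalities. It then finds a small
rational solution through the relation between facet and vertex complexity
\citep[Theorem~10.2]{schrijver} and clears denominators. More recently,
\citet[Appendix~F]{dsw} gave an exponential bound for directed networks with
unicast sessions, also taking the Japanese theorem as known.

The polyhedral argument can be shortened by standard means. After Farkas'
lemma has supplied a violated inequality, one forms the cone of distance
functions that preserve its shortest subtrees, decomposes into extreme rays,
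and estimates a ray by Cramer's rule and Hadamard's inequality. Even this
version rests on duality, the structure of polyhedral cones and determinant
estimates.

Our aim is a proof that needs none of these tools. It gives the bound
$m^{m-1}$ for all directed and undirected edge-constrained networks, and it
proves the multicast Japanese theorem at the same time. The bound is smaller
than that of \citet{ky}, but we do not claim that it is the best available:
the determinant argument just outlined gives roughly its square root.

The proof joins two known ideas. The first is to minimize the sum of the
squared overloads and to read the overloads as edge distances. \citet{liu}
does this for unicast flows, following the traffic equilibrium formulation of
\citet{bmw}, and obtains a real-valued certificate of infeasibility. The
second is to round a weight vector by Dirichlet's simultaneous approximation.
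Such rounding is the basic step of \citet{ft}; see also \citet{dt}. Our
contribution is to observe that the two together prove the theorem at once.
Rounding an arbitrary violated inequality may destroy the violation. The
overload inequality, however, is violated for reasons that rounding preserves:
all traffic follows shortest subtrees, and every edge of positive distance is
overloaded. No estimate of the size of the violation is needed.

Section~2 sets up the model and proves the rounding lemma. Section~3 proves
the finite description and then derives its formulation in terms of
elimination. The additional results of \citet{ky} on ring networks are not
reproved here.

\section{Routing and Distance Functions in General Networks}

\subsection{Preliminaries}

Let $G(V,E)$ be a directed or undirected network with $m=|E|\ge1$ edges and
real capacities $C_e\ge0$. There are $N$ sessions $M_1,\dots,M_N$, each with a
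source and a nonempty set of destinations. Let $\mathcal T_i$ be the family of
subtrees that connect the source of $M_i$ to its destinations. We identify a
subtree with its set of edges. A session with an inaccessible destination has
rate zero and is left out, so each $\mathcal T_i$ is finite and nonempty.

A \emph{rate-tuple} is a vector $\mathcal R=(R_1,\dots,R_N)$ of nonnegative
reals. A \emph{routing} of $\mathcal R$ consists of flows $r_i(T)\ge0$,
$T\in\mathcal T_i$, with $\sum_{T\in\mathcal T_i}r_i(T)=R_i$ for every $i$.
It need not respect the capacities. Session $M_i$ \emph{uses} $T$ if
$r_i(T)>0$, and the \emph{load} of edge $e$ is
\[
x_e=\sum_{i=1}^N\ \sum_{T\in\mathcal T_i:\,e\in T}r_i(T).
\]
The rate-tuple is \emph{feasible} if it has a routing with $x_e\le C_e$ for
all $e$. The feasible rate-tuples form the \emph{routing capacity region} $P$.

\subsection{The Inequalities of the Japanese Theorem}

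For a nonnegative real function $f$ on $E$ and a set $S\subseteq E$, write
\[
L_f(S)=\sum_{e\in S}f(e),\qquad
\ell_f(M_i)=\min_{T\in\mathcal T_i}L_f(T).
\]
A subtree that attains this minimum is \emph{$f$-shortest} for $M_i$. If $f$
is integer-valued, we call it a \emph{distance function}. Its inequality is
\begin{equation}\label{eq:jap}
\sum_{i=1}^N\ell_f(M_i)R_i\le\sum_{e\in E}f(e)C_e .
\end{equation}
Exchanging the order of summation shows that every routing of $\mathcal R$
satisfies
\begin{equation}\label{eq:cost}
\sum_{i=1}^N\ell_f(M_i)R_i
\le\sum_{i=1}^N\sum_{T\in\mathcal T_i}L_f(T)\,r_i(T)
=\sum_{e\in E}f(e)x_e,
\end{equation}
with equality exactly when each session uses only $f$-shortest subtrees.

\subsection{A Rounding Technique}

The next lemma replaces real distances by small integers. It may create ties
between lengths, but it never breaks a tie or reverses a comparison. It is a
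single rounding step of the kind used by \citet{ft}, and the proof is
Dirichlet's pigeonhole argument.

\begin{lemma}\label{lem:round}
For every nonzero $w:E\to[0,\infty)$ there is a nonzero
$f:E\to\{0,1,\dots,m^{m-1}\}$ such that
\begin{enumerate}
\item $w(e)=0$ implies $f(e)=0$, and
\item $L_w(S)\le L_w(T)$ implies $L_f(S)\le L_f(T)$, for all $S,T\subseteq E$.
\end{enumerate}
\end{lemma}

\begin{proof}
Scale $w$ so that its largest value is $w(e_0)=1$, and cut $[0,1)$ into $m$
half-open intervals of length $1/m$. For each $k\in\{0,1,\dots,m^{m-1}\}$,
record the interval containing the fractional part of $kw(e)$ for every edge
$e$. The fractional part at $e_0$ is always zero, so there are at most
$m^{m-1}$ possible records, and two values $a<b$ of $k$ have the same one. Put
\[
q=b-a,\qquad f(e)=\lfloor bw(e)\rfloor-\lfloor aw(e)\rfloor .
\]
Then Property~1 holds, and $|f(e)-qw(e)|<1/m$ for every $e$. In particular
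$0\le f(e)\le q=f(e_0)$, where $1\le q\le m^{m-1}$. Suppose
$L_w(S)\le L_w(T)$. The edges common to $S$ and $T$ cancel and at most $m$
edges remain, so
\[
L_f(S)-L_f(T)<q\bigl(L_w(S)-L_w(T)\bigr)+1\le1 .
\]
The left side is an integer, hence at most zero.
\end{proof}

\section{On the Size of the Distances in the Description}

\begin{theorem}[Finite description]\label{thm:main}
Consider a directed or undirected edge-constrained network with $m$ edges and
any collection of unicast and multicast sessions. A rate-tuple $\mathcal R$ is
feasible if and only if it satisfies \eqref{eq:jap} for every
$f:E\to\{0,1,\dots,m^{m-1}\}$.
\end{theorem}

An example from \citet{ky} shows the idea. In an undirected triangle with unit
capacities, let one vertex send to the other two at rate $2$. Dividing the
traffic equally among the three spanning trees overloads each edge by $1/3$.
These overloads are proportional to the distance function $f\equiv1$, and
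\eqref{eq:jap} for this $f$ is the false statement $4\le3$.

\medskip
\begin{proof}
If $\mathcal R$ is feasible, then \eqref{eq:jap} follows from \eqref{eq:cost}.

Suppose $\mathcal R$ is infeasible. Its routings form a nonempty compact set,
so we may choose one that minimizes $\sum_e w(e)^2$, where
\[
w(e)=\max\{x_e-C_e,\,0\}
\]
is the overload of $e$. By infeasibility, $w$ is nonzero.

This routing uses only $w$-shortest subtrees. Indeed, let $M_i$ use $S$, and
move a small amount $\varepsilon>0$ of its flow from $S$ to any
$T\in\mathcal T_i$. The load of $e$ changes by $\varepsilon d(e)$, where
$d=\mathbf 1_T-\mathbf 1_S$, so its new overload is at most
$|w(e)+\varepsilon d(e)|$. By minimality,
\[
0\le\sum_{e\in E}\bigl(w(e)+\varepsilon d(e)\bigr)^2-\sum_{e\in E}w(e)^2
\le2\varepsilon\bigl(L_w(T)-L_w(S)\bigr)+m\varepsilon^2 .
\]
Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives
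$L_w(S)\le L_w(T)$.

Now round $w$ to $f$ by Lemma~\ref{lem:round}. By Property~2 the routing uses
only $f$-shortest subtrees, so equality holds in \eqref{eq:cost}. The function
$f$ is nonzero, and by Property~1 it is positive only on edges with
$x_e>C_e$. Therefore
\[
\sum_{i=1}^N\ell_f(M_i)R_i=\sum_{e\in E}f(e)x_e>\sum_{e\in E}f(e)C_e ,
\]
and \eqref{eq:jap} fails for $f$.
\end{proof}

Let $\Lambda^*$ be the largest distance needed in a minimal description of $P$
by nonnegativity and inequalities of the form \eqref{eq:jap}. Discarding
redundant inequalities from the finite system of Theorem~\ref{thm:main} leaves
such a description.\footnote{The same system also contains a description with
the fewest possible inequalities. If all capacities are positive, $P$ is
full-dimensional, and one inequality per facet is necessary and sufficient. In
general, let $Z$ be the set of edges of zero capacity and $I$ the set of
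sessions having a subtree that avoids $Z$. Then $P$ is full-dimensional in the
coordinate subspace $\mathbb R^I$, and we keep one inequality per facet there.
If some sessions lie outside $I$, we add $f=\mathbf 1_Z$, which forces their
rates to be zero. In that case every finite description contains an inequality
\eqref{eq:jap} with right side zero, since otherwise it would admit all small
rate-tuples. That inequality is tight on all of $P$, so it is additional to
the facet inequalities.}
Hence
\[
\Lambda^*\le m^{m-1}\le2^{m^2}<2^{24m^3+8m^2},
\]
which completes the proof of Theorem~6 of \citet{ky}.

That paper also expresses the bound through elimination, and we next recover
this form. A distance function $f$ is \emph{nontrivial} if $\ell_f(M_i)>0$ for
some $i$. It \emph{eliminates} a different distance function $g$ if it
vanishes wherever $g$ does and, for each session, every $g$-shortest subtree
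is $f$-shortest. In that case a feasible rate-tuple that makes \eqref{eq:jap}
tight for $g$ also makes it tight for $f$. Indeed, by \eqref{eq:cost},
tightness means that a routing within the capacities uses only shortest
subtrees and saturates every edge of positive distance.

\begin{corollary}\label{cor:elim}
In the setting of Theorem~\ref{thm:main}, every nontrivial distance function
$g$ with $\max_e g(e)>m^{m-1}$ is eliminated by a nontrivial distance function
$f$ with $\max_e f(e)\le m^{m-1}$.
\end{corollary}

\begin{proof}
Let $D=\max_i\ell_g(M_i)>0$ and $w(e)=\min\{g(e),D\}$. A subtree containing an
edge with $g(e)>D$ has $w$-length at least $D$. All other subtrees, including
the $g$-shortest ones, keep their lengths. Thus every $g$-shortest subtree is
$w$-shortest, and the function $f$ obtained from $w$ by Lemma~\ref{lem:round}
eliminates $g$.

To see that $f$ is nontrivial, take a $g$-shortest subtree $T$ of a session
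$M_i$ with $\ell_g(M_i)=D$. Every edge has $w(e)\le D=L_w(T)$, so Property~2
gives $f(e)\le L_f(T)=\ell_f(M_i)$. Since $f$ is nonzero, $\ell_f(M_i)>0$.
\end{proof}

For undirected rings supporting all multicast sessions,
\citet[Theorem~4]{ky} construct a distance function whose nontrivial
eliminating functions all have a distance of at least
$2^{\lfloor(m-2)/3\rfloor}$. The number of bits per distance in
Corollary~\ref{cor:elim}, which is $O(m\log m)$, is therefore optimal in the
worst case up to a factor $O(\log m)$.

\end{document}
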